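# A Short Proof of the Best Trigonometric Approximation Bound for Logistic Networks, with a Corrected Neuron Count

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xu stated that a periodic function $f\in L^p$ of $m$ variables can be approximated within $2E_n(f)$, twice its best trigonometric approximation error, by a logistic network with $2n^2(n+1)\rho$ hidden neurons, for any integer $\rho\ge 1/E_n(f)$. We show that this count is false as printed, and give a short proof of a corrected theorem in which $\rho\ge\|f\|_p/E_n(f)$. The error $2E_n(f)$ is then attained with $O_m((n+\ln\rho)^m)$ neurons, for every $m$ and $1\le p\le\infty$. The original count suffices for $m\le2$, and for $m=3$ when $\rho\ge300$. For $m\ge4$ it can fail even after this correction.

## 1 Introduction

Feedforward neural networks (FNNs) with one sigmoidal hidden layer can approximate every continuous function on a compact set [1]. With $m$ inputs and $K$ hidden neurons, such a network has the form

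$$N(x)=\sum_{j=1}^{K}C_j\,\phi(W_j\cdot x+\theta_j),\qquad x\in\mathbb R^m,\tag{1}$$

with output weights $C_j\in\mathbb R$, inner weights $W_j\in\mathbb R^m$ and thresholds $\theta_j\in\mathbb R$. Except in Remark 2, $\phi(u)=1/(1+e^{-u})$ is the logistic function. A different slope can be absorbed into the parameters.

The quantitative question is how large $K$ must be for a given accuracy. Mhaskar [2] and Ritter [3] approached it through algebraic polynomials, and Suzuki [4] through trigonometric ones. Wang and Xu [5, Theorem 1] took the best trigonometric approximation $E_n(f)$ as the target. They stated that every periodic $f\in L^p$ admits a logistic network with

$$\|N-f\|_p\le 2E_n(f),\tag{2}$$

whose size is

$$K=2n^2(n+1)\rho,\qquad \rho\ \text{any integer with}\ \rho\ge 1/E_n(f).\tag{3}$$

Their argument interpolates each sine and cosine by a polygon, replaces each ramp of the polygon by a sigmoid, estimates three resulting integrals, and passes from $L^1$ to $L^p$.

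This statement cannot be proved exactly as printed. Multiplying $f$ by a large constant does not change the number of neurons needed for (2), yet it permits $\rho=1$ in (3). We turn this observation into a counterexample in every dimension. The gap is in [5, Corollary 1], whose count accounts for neither the size of the coefficients nor the growth of the number of frequencies with $m$.

In this paper we prove (2) in every dimension with a corrected count, and recover (3) for suitably normalized $f$ when $m\le3$. These are exactly the dimensions in which a bound on $\|f\|_p$ can save (3). The proof uses the remainder formula for polynomial interpolation and the two limits

$$\frac{e^{hu}-1}{h}\to u\quad(h\to0),\qquad\quad e^{-\theta}\phi(u+\theta)=\frac{e^u}{1+e^{u+\theta}}\to e^u\quad(\theta\to-\infty).\tag{4}$$

The number of terms stays fixed during both limits, so neither needs an error estimate. This removes the polygons and the integral estimates, and treats all $p$ at once. Nothing is needed about the derivatives of $\phi$, on which the method of [2] depends.

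The passage from polynomials through exponentials to sigmoids is due to Ritter [3], the closest earlier work in method. For the binomial count in Lemma 2, see also Chong [6]. We prove that lemma in full. Our contribution is its use to obtain (2) and the count of [5], together with the examples that delimit this count.

Section 2 states the theorem, Section 3 gives the lemmas, and Section 4 completes the proof. Section 5 contains two counterexamples, which the proof does not use. Section 6 concludes.

## 2 Notations and Main Results

Let $m,n$ be positive integers, and write $|r|=\sum_j|r_j|$ for a vector $r$. The space $L^p_{2\pi}(\mathbb R^m)$ consists of the real functions that are $2\pi$-periodic in each variable and have finite norm

$$\|f\|_p=\Big((2\pi)^{-m}\int_{[-\pi,\pi]^m}|f(x)|^p\,dx\Big)^{1/p},$$

with the essential supremum for $p=\infty$. Norms of networks are taken over the same cube. Let $T_n^m$ be the real span of $\cos(r\cdot x)$ and $\sin(r\cdot x)$ for $r\in\mathbb Z^m$, $|r|\le n$, and put

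$$E_n(f)=\min_{t\in T_n^m}\|f-t\|_p .$$

In [5] the frequencies are written with nonnegative entries. We allow all signs, as density requires. Theorem 1 and Example 1 hold under either convention, with the same proofs.

**Theorem 1** *Let $1\le p\le\infty$, let $f\in L^p_{2\pi}(\mathbb R^m)$ with $E_n(f)>0$, and let $\rho\ge\|f\|_p/E_n(f)$ be an integer. There is a logistic network (1), with all thresholds equal, such that*

$$\|N-f\|_p\le2E_n(f)$$

*and the number $K$ of hidden neurons satisfies the following bounds.*

i) *For every $m$,*

$$K\le\binom{k+m-1}{m},\qquad k=\big\lceil(5+\ln(2m+1))\,n+\ln(\rho+1)\big\rceil .$$

ii) *If $m\le2$, then $K\le2n^2(n+1)\rho$. The same holds if $m=3$ and $\rho\ge300$, or if $m\ge4$ and $\rho\ge B_mn^{m-3}$, where $B_m$ depends only on $m$.*

The assumption $E_n(f)>0$ is also implicit in (3).

**Remark 1** The printed statement (2)–(3) follows in each of these cases.

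i) $m\le2$ and $\|f\|_p\le1$. This is immediate.

ii) $m=3$ and $\|f\|_p\le1/150$. If $\rho<300$, then $\|f\|_p\le2E_n(f)$ and $N=0$ works. Otherwise Theorem 1 applies.

iii) $m$ and $f$ are arbitrary, and $\rho\ge B\max\{1,n^{m-3}\}$, with $B$ depending only on $m$ and $\|f\|_p$. Apply Theorem 1 i) with $\lceil\|f\|_p\rceil\rho$ in place of $\rho$. In particular, for $m\le3$ and $p<\infty$, the printed statement holds for each fixed $f$ and all large $n$, since $E_n(f)\to0$.

## 3 Lemmas

**Lemma 1** *For $a>0$, $\beta\in\mathbb R$ and an integer $k\ge1$, there is a polynomial $P$ of degree less than $k$ such that*

$$|\cos(u+\beta)-P(u)|\le 2(a/2)^k/k!\qquad(|u|\le a).$$

*Proof* Interpolate at the zeros of the monic Chebyshev polynomial $\omega(u)=2(a/2)^k\cos(k\arccos(u/a))$. All derivatives of the cosine are bounded by $1$, so the Lagrange remainder is at most $|\omega(u)|/k!$. ∎

**Lemma 2** *Let $P$ be a polynomial of degree less than $k$ in $d$ variables, let $\ell_1,\dots,\ell_d$ be linear forms on $\mathbb R^m$, and let $\varepsilon>0$. For every sufficiently negative $\theta$, some network with $\binom{k+d-1}{d}$ neurons, all with threshold $\theta$, satisfies $\|N-P(\ell_1,\dots,\ell_d)\|_\infty<\varepsilon$.*

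*Proof* Both limits in (4) are uniform for bounded $u$. By the first, for some small $h>0$ the function

$$P\Big(\frac{e^{h\ell_1}-1}{h},\dots,\frac{e^{h\ell_d}-1}{h}\Big)=\sum_{\alpha\in\mathbb Z_{\ge0}^d,\ |\alpha|<k}c_\alpha e^{h\alpha\cdot\ell}$$

is within $\varepsilon/2$ of $P(\ell_1,\dots,\ell_d)$ on the cube. The sum has $\binom{k+d-1}{d}$ terms. By the second limit, the networks $\sum_\alpha c_\alpha e^{-\theta}\phi(h\alpha\cdot\ell+\theta)$ converge to it uniformly as $\theta\to-\infty$. ∎

Let $M$ be the number of pairs $\pm r$ in $\mathbb Z^m$ with $0<|r|\le n$. Then $M=n$ for $m=1$, and $M=n(n+1)$ for $m=2$. In general $2M<(2m+1)^n$, because every $r$ with $|r|\le n$ is a sum of $n$ vectors, each zero or a signed coordinate vector.

**Corollary 1** *Let $t\in T_n^m$, $k\ge1$ and $\varepsilon>4M\|t\|_1(\pi n/2)^k/k!$. Then $\|N-t\|_\infty<\varepsilon$ for some network with equal thresholds and at most $\min\{Mk,\binom{k+m-1}{m}\}$ neurons.*

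*Proof* Write $t(x)=A_0+\sum_rA_r\cos(r\cdot x+\beta_r)$, with one $r$ from each of the $M$ pairs. The formula for Fourier coefficients gives $|A_r|\le2\|t\|_1$, and $|r\cdot x|\le\pi n$ on the cube. By Lemma 1 there are polynomials $P_r$ of degree less than $k$, one of which absorbs $A_0$, such that

$$\Big\|t-\sum_rP_r(r\cdot x)\Big\|_\infty\le M\cdot2\|t\|_1\cdot\frac{2(\pi n/2)^k}{k!}<\varepsilon .$$

Apply Lemma 2 either to each summand, with $d=1$ and a common $\theta$, or to the whole sum, with $d=m$. ∎

## 4 Proof of Theorem 1

Let $t\in T_n^m$ be a best approximation to $f$. Then $\|t\|_1\le\|t\|_p\le(\rho+1)E_n(f)$. Suppose that $k$ satisfies

$$\delta:=4M(\rho+1)\frac{(\pi n/2)^k}{k!}<1.$$

Corollary 1, with $\varepsilon=E_n(f)$, gives a network with at most $\min\{Mk,\binom{k+m-1}{m}\}$ neurons and

$$\|N-f\|_p\le\|N-t\|_\infty+\|t-f\|_p\le2E_n(f).$$

It remains to choose $k$.

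i) For $a>0$ we have $(ea)^k/k!\le e^{ea}$. Since $e\pi/2<4.27$, the stated $k$ gives

$$\delta<2(2m+1)^n(\rho+1)e^{4.27n-k}\le2e^{-0.73n}<1 .$$

ii) Let $m\le2$. If $\rho\le2$, take $N=0$. Otherwise take $k=2n\rho\ge6$, so that $Mk\le2n^2(n+1)\rho$. From $k!\ge\sqrt{2\pi k}\,(k/e)^k>6(k/e)^k$ and $(e\pi/12)^2<0.51$ we get

$$\delta<\tfrac23\,n(n+1)(\rho+1)\,0.51^{\,n\rho}.$$

The right side is below $0.71$ at $(n,\rho)=(1,3)$. Increasing $n$ or $\rho$ by one multiplies it by at most $3\cdot0.51^3$ or $\frac54\cdot0.51$, respectively. Hence $\delta<1$.

The other cases follow from i). For $m=3$ and $\rho\ge300$,

$$K\le\frac{(k+1)^3}{6}\le\frac{n^3(9+\ln(\rho+1))^3}{6}\le2n^3\rho,$$

because $(9+\ln(\rho+1))^3/\rho$ is decreasing and is below $12$ at $\rho=300$. For $m\ge4$ we have $K\le k^m=O_m(n^m+\ln^m(\rho+1))$. This is at most $2n^3\rho$ when $\rho\ge B_mn^{m-3}$ and $B_m$ is large enough. ∎

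**Remark 2** The activation enters only through Lemma 2. Suppose instead that $\phi$ is smooth near a point $\theta$ and $\phi^{(j)}(\theta)\ne0$ for all $j\ge0$. As in Mhaskar [2],

$$h^{-|\alpha|}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom{\alpha}{\beta}\phi(h\beta\cdot\ell+\theta)\to\phi^{(|\alpha|)}(\theta)\,\ell^\alpha\qquad(h\to0),$$

uniformly on the cube. This gives Lemma 2 for that $\theta$, with the same count. Theorem 1 therefore also covers the activations in [5, Remark 2].

## 5 Examples

The examples below apply to all logistic networks (1), with unrestricted weights and thresholds. Fix $m$ and $1\le p\le\infty$. For each $n$, choose $g$ with $\|g\|_p=E_n(g)=1$: subtract from a function outside $T_n^m$ a best approximation to it, and normalize.

**Example 1** *Fix $n$ and $K$, and let $f=A\sin x_1+g$, so that $E_n(f)=1$. For all large $A$, no network with at most $K$ neurons satisfies (2).*

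Thus no count depending only on $m,n,p$ and $E_n(f)$ is valid. In particular, (3) fails in every dimension. The proof concerns limits of networks of fixed size. Bioli et al. [7] describe such limits in more detail, also by restricting to lines and subintervals.

*Proof* Otherwise, dividing by $A$, we obtain networks $N_\nu$ with $K$ neurons that converge to $\sin x_1$ in $L^1$. We pass to subsequences freely. By Fubini's theorem we may restrict to a line parallel to the first axis, and so assume $m=1$.

Divide $(-\pi,\pi)$ into $K+1$ equal open intervals. On one of them, $I$, none of the $K$ arguments $W_jx+\theta_j$ of $N_\nu$ changes sign. We may assume that $I$ is independent of $\nu$. On $I$ the functions $v_j=-|W_jx+\theta_j|$ are affine, and the $j$th neuron equals $1/(1+e^{v_j})$ or $e^{v_j}/(1+e^{v_j})$. Put

$$Q_\nu=\prod_{j=1}^K(1+e^{v_j}),\qquad L=2^K.$$

Then $1\le Q_\nu\le L$, and $Q_\nu N_\nu$ is a linear combination of $L$ functions $e^{\lambda x}$ with $\lambda$ real.

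We may assume that the endpoint values of each $v_j$ converge in $[-\infty,0]$. Then $v_j$ tends on $I$ to an affine function or to $-\infty$. Hence $Q_\nu$ converges boundedly to a finite combination $Q\ge1$ of real exponentials, and $Q_\nu N_\nu\to Q\sin x$ in $L^1(I)$.

Let $S$ be translation by $h=|I|/(2L)$, so that $SF(x)=F(x+h)$. The operator $(1-\beta)S-\beta$ annihilates $e^{\lambda x}$ when $\beta=\phi(\lambda h)$. Therefore $Q_\nu N_\nu$ is annihilated, on the left half of $I$, by an operator

$$\prod_{l=1}^{L}\big((1-\beta_l)S-\beta_l\big),\qquad\beta_l\in[0,1].$$

By compactness of $[0,1]^L$, an operator of this form annihilates $Q\sin x$ there.

However, $Q\sin x$ is a nonzero combination of functions $e^{(\lambda\pm\mathrm i)x}$ with $\lambda$ real. The operator multiplies each of them by a nonzero number, because $0<h<\pi$ and so $e^{(\lambda\pm\mathrm i)h}$ is not real. This contradicts the linear independence of exponentials. ∎

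**Example 2** *There is $c_m>0$ such that, for all large $n$, some $f$ with $E_n(f)=1/24$ and $\|f\|_p\le25/24$ requires at least $c_mn^m/\ln n$ neurons in (2).*

For any $\eta>0$, the function $\eta f$ requires equally many neurons, while (3) allows $\rho=\lceil24/\eta\rceil$ for all $n$. So for $m\ge4$ no bound on $\|f\|_p$ saves (3). The condition $\rho\ge B_mn^{m-3}$ in Theorem 1 is also sharp up to a factor of order $\ln n$.

We use the counting method of Bartlett and Williamson [8] and Maiorov and Meir [9]. It rests on Warren's theorem [10, Theorem 3]: if $J\ge v$, then $J$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(4eDJ/v)^v$ sign vectors in $\{\pm1\}^J$.

*Proof* Divide the cube into $J=q^m$ equal cells, indexed by $\alpha\in\{0,\dots,q-1\}^m$. For $s\in\{\pm1\}^J$, let $G_s$ be the periodic function equal to $s_\alpha$ on cell $\alpha$. Let $t_s\in T_n^m$ be its product Fejér mean of degree $\lfloor n/m\rfloor$ in each variable. Then $|t_s|\le1$.

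We have $\|G_s(\cdot+y)-G_s\|_1\le q|y|/\pi$, and the Fejér kernel has mass $O_m(1/(n\tau))$ outside $[-\tau,\tau]^m$. Taking $\tau=(qn)^{-1/2}$ gives $\|G_s-t_s\|_1=O_m(\sqrt{q/n})$. Choose $q=\lfloor\gamma_mn\rfloor$, with $\gamma_m>0$ so small that this error is at most $1/8$.

The functions $f_s=t_s+g/24$ have the stated norm bound and best approximation error. Suppose that each has a network $N_s$ with $K$ neurons satisfying (2). Then $\|G_s-N_s\|_1\le1/4$, so $G_sN_s>0$ on at least three quarters of the cube. By averaging, there is a point $y$ in cell $0$ such that $N_s(y+2\pi\alpha/q)$ has sign $s_\alpha$ for at least $3J/4$ indices $\alpha$. These $J$ values have the form

$$\sum_{j=1}^K\frac{C_j}{1+b_jz_j^\alpha},\qquad b_j=e^{-W_j\cdot y-\theta_j},\quad z_j=\big(e^{-2\pi W_{jl}/q}\big)_{l=1}^m .$$

A small change of $C_1$ makes all of them nonzero and preserves the correct signs.

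Clearing the positive denominators gives $J$ polynomials, independent of $s$, of degree at most $Kmq$ in the $v=(m+2)K$ variables $C_j,b_j,z_{jl}$. If $v\le J$, they take at most $(4eqJ)^v$ sign vectors. By Hoeffding's binomial tail bound, each sign vector agrees in at least $3J/4$ places with at most $2^Je^{-J/8}$ vectors $s$. All $2^J$ vectors $s$ must be covered, so

$$(m+2)K\ln(4eqJ)\ge J/8 .$$

This inequality is trivial if $v>J$. It gives $K\ge c_mn^m/\ln n$. ∎

## 6 Conclusions

The bound $2E_n(f)$ follows from one interpolation estimate and two elementary limits. With $\rho\ge\|f\|_p/E_n(f)$, it needs $O_m((n+\ln\rho)^m)$ neurons, and the exponent of $n$ cannot be lowered. The count printed in [5] is false on the whole space $L^p_{2\pi}$, and holds on some ball about the origin exactly when $m\le3$. We have not determined the largest such ball.

Like the theorem of [5], ours places no bound on the weights, and the output weights in Lemma 2 can be very large. Constructions with better separated inner parameters are studied in [11].
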